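\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Rd}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}[1]{\mathds{1}\{#1\}}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\DeclareMathOperator{\Var}{Var}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On the Number of Tests in Pairwise Group Testing:\\ Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pairwise Testing Algorithm (PTA) of Yao and Hwang finds all defectives among $n$ items using pools of size at most two. For error-free tests and items that are independently defective with a common probability $p\in(0,1)$, Čižikovienė and Skorniakov found the moment generating function of the number of tests. From it they derived the mean, the variance, the law of large numbers, the central limit theorem and the large deviation principle.

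We give short proofs of all these results under the same assumptions. Conditioning on one item gives a scalar recurrence, which replaces their block matrix system. After normalization the recurrence takes weighted averages, and the resulting inequality replaces their asymptotic expansions.
\end{abstract}

\section{Introduction}\label{s:intro}

In \emph{Group Testing} (GT), which goes back to Dorfman \cite{Dorfman}, a test is applied to a pool of items and reports whether the pool contains a defective. The aim is to classify all items with few tests. Throughout the paper we work under the binomial testing assumptions:
\begin{itemize}
\item the items are defective independently, each with probability $p\in(0,1)$;
\item every test is error-free, whatever the size of the pool.
\end{itemize}

Ungar \cite{Ungar} showed in 1960 that individual testing minimizes the expected number of tests when $p>\frac{3-\sqrt5}{2}$. In 1990, Yao and Hwang \cite{YH} treated the range just below this threshold. They considered nested algorithms, in which the discovery of a contaminated set is followed by a test of a proper subset of it. They proved that the Pairwise Testing Algorithm (PTA) is optimal in this class for every number of items exactly when $1-\frac{\sqrt2}{2}\le p\le\frac{3-\sqrt5}{2}$, and they computed its expected number of tests. In 2019, Aldridge \cite{Aldridge} studied a family of algorithms containing PTA and obtained concentration of the number of tests from McDiarmid's inequality.

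The whole distribution was determined in 2022 by Čižikovienė and Skorniakov \cite{CS}.\footnote{All numbering and comparisons refer to the arXiv version of \cite{CS}. The results also appear in its journal version and in the dissertation \cite{Thesis}, whose proofs we have not examined.} Their main result is a closed formula for the moment generating function (MGF). Its corollaries are the first two moments, the law of large numbers (LLN), the central limit theorem (CLT) and the large deviation principle (LDP). In 2025, Malinovsky and Skorniakov \cite{MS} extended the optimality result and the formula for the mean to order-preserving testing of items with nondecreasing defect probabilities.

The proof in \cite{CS} follows the joint law of the numbers of tests for $n$ and $n-1$ items, and so requires the powers of a $4\times4$ matrix. We show that the joint law is not needed. The MGF then follows in a few lines, in a form that also shortens the proofs of the corollaries. The optimality theorem of Yao and Hwang, which \cite{CS} only quotes, is neither used nor reproved here.

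Section \ref{s:results} defines the algorithm and states the results. Section \ref{s:discussion} compares the argument with earlier ones. The proofs are in the appendix.

\section{Results}\label{s:results}

PTA works in \emph{rounds}. As in \cite{CS}, items are taken in decreasing order of their labels. When the unclassified items are $1,\dots,k$, the round \emph{starting at $k$} runs as follows.
\begin{itemize}
\item[(i)] If $k=1$, test item $1$ and stop. Otherwise test the pair $\{k,k-1\}$. A negative result classifies both items and ends the round.
\item[(ii)] After a positive result, test item $k$. If it is good, then item $k-1$ is defective and both are classified. If it is defective, item $k-1$ remains unclassified.
\end{itemize}

Let $X_k$ be the indicator that item $k$ is defective, and put $\bar X_k=1-X_k$, $q=1-p$. Thus $X_1,X_2,\dots$ are independent $Be(p)$ variables, with $p\in(0,1)$ arbitrary. Let $T_n$ be the number of tests spent on items $1,\dots,n$. It is a function of $X_1,\dots,X_n$, with $T_0=0$, $T_1=1$ and, by (i)--(ii),
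\begin{equation}\label{e:rec}
T_n=\begin{cases}
2+T_{n-1}, & X_n=1,\\
1+X_{n-1}+T_{n-2}, & X_n=0,
\end{cases}
\qquad n\ge2.
\end{equation}

The four statements below are numbered as their counterparts in \cite{CS}. The first is a pathwise representation, on which the other three do not depend.

\begin{prop}\label{p:path}
Fix $n\ge1$, and put $Y_n=1$ and $Y_{k-1}=1-\bar X_kY_k$ for $2\le k\le n$. Then
\begin{equation}\label{e:path}
T_n=\sum_{k=1}^n(X_k+Y_k)-X_1Y_1.
\end{equation}
Moreover, with
$B_k=\left(\begin{smallmatrix}X_k&\bar X_k\\1&0\end{smallmatrix}\right)$ and
$A=\left\{\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right),
\left(\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right)\right\}$, for $n\ge4$,
\begin{multline}\label{e:pathCS}
T_n=1+X_n(\bar X_{n-1}X_{n-2}+2)+X_{n-1}\\
+\sum_{j=3}^{n-1}(\bar X_{j-1}X_{j-2}+X_{j-1}+1)
\bigl(X_j+\bar X_j\ind{B_n\cdots B_{j+1}\in A}\bigr)\\
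+X_2+\bar X_2\ind{B_n\cdots B_3\in A}.
\end{multline}
\end{prop}

\noindent Formula \eqref{e:pathCS} is that of \cite{CS} with one misprint corrected.\footnote{There the indicator in the sum is multiplied by $\bar X_{j-1}$ instead of $\bar X_j$. For $n=4$ and $(X_1,\dots,X_4)=(0,1,0,0)$ this gives $2$, whereas $T_4=4$.} The expressions given there for $T_2$ and $T_3$ are instances of \eqref{e:rec}. We turn to the main result.

\begin{prop}\label{p:mgf}
For $\lambda\in\Rd$ and $n\ge0$, let $M_{T_n}(\lambda)=\Mean\e^{\lambda T_n}$ and
\begin{gather*}
\alpha_i=\frac12\Bigl(p\e^{2\lambda}+(-1)^i\sqrt{p^2\e^{4\lambda}+4q\e^\lambda(q+p\e^\lambda)}\Bigr),\quad i=0,1,\\
\kappa_n=\frac{\alpha_0^n-\alpha_1^n}{\alpha_0-\alpha_1},\qquad
\Lambda=\ln\alpha_0,\qquad
\rho=\frac{\alpha_1}{\alpha_0},\qquad
s_n=\frac{1-\rho^n}{1-\rho},
\end{gather*}
all regarded as functions of $\lambda$. Then, for $n\ge3$,
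\begin{multline}\label{e:mgf}
M_{T_n}(\lambda)=\e^{2\lambda}\Bigl[
\bigl(p^2\e^{3\lambda}+qp^2\e^{2\lambda}+q(1-q^2)\e^\lambda+q^2\bigr)\kappa_{n-2}\\
+q\bigl(p^2\e^{3\lambda}+qp(2-q)\e^{2\lambda}+2q^2p\e^\lambda+q^3\bigr)\kappa_{n-3}\Bigr].
\end{multline}
Furthermore, for all $n\ge0$ we have $0\le s_n\le1$ and
\begin{gather}
M_{T_n}(\lambda)=\e^{n\Lambda}\bigl(1-s_n+s_n\e^{\lambda-\Lambda}\bigr),\label{e:mix}\\
\bigl|\ln M_{T_n}(\lambda)-n\Lambda(\lambda)\bigr|\le|\lambda-\Lambda(\lambda)|.\label{e:bound}
\end{gather}
\end{prop}

\noindent Here \eqref{e:mgf} is the formula of \cite{CS}. The additional relations \eqref{e:mix} and \eqref{e:bound} lead to the two corollaries. Put
\[
\mu=\frac{2-q^2}{1+q},\qquad
\sigma^2=\frac{pq(q^3+3q^2+5q+4)}{(1+q)^3}.
\]

\begin{cor}\label{c:moments}
For all $n\ge1$, $\Mean T_n=n\mu+\frac{q^2+q-1}{(1+q)^2}\bigl(1-(-q)^n\bigr)$ and
\begin{multline}\label{e:var}
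\Var T_n=\frac{np}{(1+q)^3}\Bigl(q(q^3+3q^2+5q+4)+(-q)^n(2q+4)(q^2+q-1)\Bigr)\\
+\frac{1-(-q)^n}{(1+q)^4}\Bigl(q(5q^2+3q-7)+(-q)^n(q^2+q-1)^2\Bigr).
\end{multline}
\end{cor}

\begin{cor}\label{c:limits}
For fixed $p\in(0,1)$, the following hold as $n\to\infty$.
\begin{itemize}
\item[] \underline{LLN}: $T_n/n\to\mu$ in $L_2$ and almost surely.
\item[] \underline{CLT}: $(T_n-n\mu)/\sqrt n\xrightarrow{d}N(0,\sigma^2)$.
\item[] \underline{LDP}: $I(x)=\sup_{\lambda\in\Rd}(x\lambda-\Lambda(\lambda))$ is a good rate function and, for closed $F\subset\Rd$ and open $O\subset\Rd$,
\begin{gather*}
\limsup_{n\to\infty}\frac1n\ln\Prob(T_n/n\in F)\le-\inf_F I,\\
\liminf_{n\to\infty}\frac1n\ln\Prob(T_n/n\in O)\ge-\inf_O I.
\end{gather*}
\end{itemize}
\end{cor}

\section{Discussion}\label{s:discussion}

The argument is shorter than that of \cite{CS} in the following places.
\begin{itemize}
\item \emph{The MGF.} The variables $T_{n-1}$ and $T_{n-2}$ are dependent, but each branch of \eqref{e:rec} contains only one of them. So only their marginal laws matter. This removes the conditional bivariate MGFs, the $4\times4$ matrix and the two systems of equations for its blocks.
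\item \emph{The moments.} In \eqref{e:mix}, $s_n$ is multiplied by a function vanishing at $0$, so only its first derivative enters the variance. No second derivative of $\kappa_n$ or $\alpha_1$ is needed, and the calculation can be displayed in full.
\item \emph{The limit theorems.} Inequality \eqref{e:bound} compares $M_{T_n}$ with an $n$th power, for all $n$ and $\lambda$ at once. There is no square root to expand and no contribution of $\alpha_1$ to estimate.
\item \emph{The dependence structure.} Section 3 of \cite{CS} reports that an analysis by Markov chains was not found. Since $Y_k$ depends only on $X_{k+1},\dots,X_n$, the pairs $(X_k,Y_k)$, $k=n,\dots,1$, form a four-state Markov chain. By \eqref{e:path}, $T_n$ differs from an additive functional of this chain by at most one.
\end{itemize}

The tools are classical, and several ingredients have appeared before. Recurrence \eqref{e:rec} is equation (A.1) of \cite{CS}. The scalar equation \eqref{e:scalar} below also occurs there, but for the auxiliary sequence $\kappa_n$. Conditioning on the first round is used for the mean in \cite[Lemma 1]{MS}, and \cite{Aldridge} obtains $\mu$ as the ratio of expected tests to expected classified items in a round. Equation \eqref{e:round} is the usual characterization of the exponential growth rate in renewal--reward theory. Deducing a CLT from an approximate $n$th power is the quasi-powers idea of H.-K.~Hwang \cite{Hwang}. The general theorems that finish the proof of Corollary \ref{c:limits} are the same as in \cite{CS}.

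\appendix
\section{Proofs}

\emph{Proof of Proposition \ref{p:path}.}
A round starts at $n$. For $k\ge2$, no round starts at $k-1$ exactly when one starts at $k$ and $X_k=0$. Hence $Y_k$ is the indicator that a round starts at $k$. Such a round uses $c_k=1+X_k+\bar X_kX_{k-1}$ tests if $k\ge2$, and $c_1=1$ test if $k=1$. For $k\ge2$, $c_k$ is the sum of $X_j+Y_j$ over the one or two items $j$ that the round classifies. For $k=1$, it is that sum minus $X_1$. Adding over the rounds gives \eqref{e:path}.

Since $Y_{j-1}=X_j+\bar X_j(1-Y_j)$, we also have
\[
T_n=\sum_{k=1}^nc_kY_k
=c_n+X_nc_{n-1}+\sum_{j=2}^{n-1}c_{j-1}\bigl(X_j+\bar X_j(1-Y_j)\bigr).
\]
Here $c_n+X_nc_{n-1}$ equals the first line on the right of \eqref{e:pathCS}. As $(Y_k,1-Y_k)B_k=(Y_{k-1},1-Y_{k-1})$, the first row of $B_n\cdots B_{j+1}$ is $(Y_j,1-Y_j)$. Its second row is $(1,0)$ or $(0,1)$, because this is true of every row of every $B_k$. Thus $1-Y_j=\ind{B_n\cdots B_{j+1}\in A}$, and \eqref{e:pathCS} follows. \qed

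\medskip\noindent\emph{Proof of Proposition \ref{p:mgf}. \underline{Step 1: the closed formula.}}
Fix $\lambda$ and write $x=\e^\lambda$, $m_n=\Mean x^{T_n}$. In the first branch of \eqref{e:rec}, $X_n$ and $T_{n-1}$ are independent. In the second, $X_n$, $X_{n-1}$ and $T_{n-2}$ are independent. Therefore $m_0=1$, $m_1=x$ and, for $n\ge2$,
\begin{equation}\label{e:scalar}
m_n=a\,m_{n-1}+b\,m_{n-2},\qquad a=px^2,\quad b=qx(q+px).
\end{equation}
The distinct roots of $z^2=az+b$ are $\alpha_0$ and $\alpha_1$. So $\kappa_n$ obeys the same recurrence, with $\kappa_0=0$, $\kappa_1=1$, $\kappa_2=a$. It follows that
\[
m_n=m_3\kappa_{n-2}+b\,m_2\kappa_{n-3},\qquad n\ge3,
\]
since both sides obey the recurrence and agree at $n=3,4$. This is \eqref{e:mgf}, because \eqref{e:scalar} gives $m_2=x(px^2+pqx+q^2)$ and hence
\begin{align*}
m_3&=x^2\bigl(p^2x^3+qp^2x^2+q(1-q^2)x+q^2\bigr),\\
b\,m_2&=qx^2\bigl(p^2x^3+qp(2-q)x^2+2q^2px+q^3\bigr).
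\end{align*}

\emph{\underline{Step 2: averaging.}}
From $\alpha_0+\alpha_1=a>0$ and $\alpha_0\alpha_1=-b<0$ we get $-1<\rho<0$. For $u_n=m_n/\alpha_0^n$, recurrence \eqref{e:scalar} becomes the weighted average $u_n=(1+\rho)u_{n-1}-\rho u_{n-2}$, that is,
\[
u_n-u_{n-1}=\rho\,(u_{n-1}-u_{n-2}),\qquad u_0=1,\quad u_1=\e^{\lambda-\Lambda}.
\]
Summing the geometric progression gives $u_n=1+s_n(u_1-1)$, which is \eqref{e:mix}. Since $\rho\le\rho^n\le1$, we have $0\le s_n\le1$. Thus $u_n$ lies between $1$ and $u_1$, which proves \eqref{e:bound}. \qed

\medskip\noindent\emph{Proof of Corollary \ref{c:moments}. \underline{Step 1: one round.}}
The functions $\Lambda,\rho,s_n$ are smooth on $\Rd$, with $\Lambda(0)=0$ and $\rho(0)=-q$. Let $U=\bar X_2$ and $V=\bar X_1$. A round starting at $2$ uses $N=2-UV$ tests and classifies $L=1+U$ items. The equation $a/\alpha_0+b/\alpha_0^2=1$ says that
\begin{equation}\label{e:round}
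\Mean\e^{\lambda N-\Lambda(\lambda)L}=1.
\end{equation}
Differentiating at $0$ gives $\Lambda'(0)=\Mean N/\Mean L=\mu$. Differentiating twice, and then conditioning on $U$, gives
\[
(1+q)\Lambda''(0)=\Mean(N-\mu L)^2=\Var\bigl(U(V+\mu)\bigr)=pq\bigl(q+(q+\mu)^2\bigr).
\]
Since $q+\mu=\frac{2+q}{1+q}$ and $q(1+q)^2+(2+q)^2=q^3+3q^2+5q+4$, we obtain $\Lambda''(0)=\sigma^2$. Thus
\begin{equation}\label{e:taylor}
\Lambda(\lambda)=\mu\lambda+\tfrac12\sigma^2\lambda^2+O(\lambda^3),\qquad\lambda\to0.
\end{equation}

\emph{\underline{Step 2: mean and variance.}}
Fix $n$ and abbreviate
\[
r=(-q)^n,\qquad d=q^2+q-1,\qquad w=q^3+3q^2+5q+4.
\]
Then $\delta:=1-\mu=\frac{d}{1+q}$ and $s:=s_n(0)=\frac{1-r}{1+q}$. With $h=\lambda-\Lambda=\delta\lambda-\frac12\sigma^2\lambda^2+O(\lambda^3)$, formula \eqref{e:mix} gives
\[
\ln M_{T_n}(\lambda)=n\Lambda+s_nh+\tfrac12s_n(1-s_n)h^2+O(\lambda^3).
\]
The coefficients of $\lambda$ and $\lambda^2/2$ are the mean and the variance. Hence $\Mean T_n=n\mu+s\delta$, as claimed, and
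\begin{equation}\label{e:var0}
\Var T_n=(n-s)\sigma^2+s(1-s)\delta^2+2\delta s_n'(0).
\end{equation}
Differentiating $-\rho=b\,\e^{-2\Lambda}$ and then $(1-\rho)s_n=1-\rho^n$, we find
\begin{gather*}
\frac{\rho'(0)}{\rho(0)}=1+p-2\mu=-\frac{p(2+q)}{1+q},\\
s_n'(0)=-\frac{\rho'(0)}{\rho(0)}\cdot\frac{qs+nr}{1+q}
=\frac{p(2+q)(qs+nr)}{(1+q)^2}.
\end{gather*}
As $1-s=\frac{q+r}{1+q}$, equation \eqref{e:var0} becomes
\begin{align*}
(1+q)^3\Var T_n&=(n-s)pqw+s(q+r)d^2+p(2q+4)d\,(qs+nr)\\
&=np\bigl(qw+r(2q+4)d\bigr)+s\bigl(qR+rd^2\bigr),
\end{align*}
where
\begin{align*}
R&=d^2+p\bigl((2q+4)d-w\bigr)\\
&=(q^2+q-1)^2+(1-q)(q^3+3q^2-3q-8)=5q^2+3q-7.
\end{align*}
This is \eqref{e:var}. \qed

\medskip\noindent\emph{Proof of Corollary \ref{c:limits}. \underline{Step 1: LLN.}}
Corollary \ref{c:moments} gives $\Mean(T_n-n\mu)^2=O(n)$, and hence convergence in $L_2$. Given $\eps>0$, use \eqref{e:taylor} to choose $\lambda>0$ with $\Lambda(\pm\lambda)\mp\mu\lambda\le\eps\lambda/2$. By Markov's inequality and \eqref{e:bound},
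\[
\Prob\bigl(\pm(T_n-n\mu)\ge n\eps\bigr)
\le\e^{-n\lambda(\eps\pm\mu)}M_{T_n}(\pm\lambda)
=O\bigl(\e^{-n\eps\lambda/2}\bigr).
\]
The Borel--Cantelli lemma gives almost sure convergence.

\emph{\underline{Step 2: CLT.}}
Curtiss's theorem \cite{Curtiss} states that pointwise convergence on $\Rd$ of finite MGFs to the finite MGF of a random variable implies convergence in distribution to that variable. It applies because, by \eqref{e:bound} and \eqref{e:taylor}, for each $t\in\Rd$,
\[
\ln\Mean\e^{t(T_n-n\mu)/\sqrt n}
=n\Lambda(t/\sqrt n)-t\mu\sqrt n+O(n^{-1/2})\longrightarrow\tfrac12\sigma^2t^2.
\]

\emph{\underline{Step 3: LDP.}}
We use the Gärtner--Ellis theorem \cite[Theorem 2.3.6]{DZ} in the following form. If $n^{-1}\ln\Mean\e^{n\lambda Z_n}$ converges for every $\lambda\in\Rd$ to a finite, differentiable function of $\lambda$, then $(Z_n)$ satisfies the LDP at speed $n$, and the Legendre transform of the limit is its good rate function. By \eqref{e:bound}, the hypothesis holds for $Z_n=T_n/n$ with limit $\Lambda$. \qed

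\end{document}
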